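# Fair $k$-median in Doubling Metrics: No Violation and Almost-Linear Time for Almost All Fairness Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair $k$-median problem asks for a clustering in which the share of each group in each cluster lies between given bounds. For unbounded $k$ in doubling metrics, the best published approximation scheme is the quasi-polynomial time scheme of Wu, Feng and Wang (2022). We give a $(1+\epsilon)$-approximation algorithm that opens at most $k$ centers and never violates the bounds. On every data set of doubling dimension $d$ and polynomial aspect ratio, it runs in time $n^{1+o(1)}$ for all bounds outside a set of measure $2^{-(\log n)^{1/(d+2)}}$. For the remaining bounds it is quasi-polynomial. The main step is a worst-case algorithm that meets every proportion within $\delta$, in time almost linear in $n$ and quasi-polynomial in $1/\delta$. It is based on a split-tree whose cuts are surrounded by enough clients to absorb the errors they cause.

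## 1 Introduction

Clustering divides a set of points into groups of similar points. When the points represent people, a cheap clustering may leave a protected group out of some clusters. Fair clustering prevents this by constraining the composition of every cluster.

Chierichetti et al. (2017) introduced such constraints for two groups. Bercea et al. (2019) and Bera et al. (2019) considered $l$ groups, where the share of group $j$ in each cluster must lie in $[\alpha_j,\beta_j]$. They obtained constant ratios for $k$-median, with each constraint violated by a constant number of clients.

Less is known without violation. Wu, Feng and Wang (2022) and Dai, Makarychev and Vakilian (2022) gave $O(\log k)$-approximations in time $n^{O(l)}$. Vakilian (2026) reached this ratio in polynomial time for the pairwise fairness model. Backurs et al. (2019) obtained near-linear time for two groups in Euclidean space, with a logarithmic ratio. The Euclidean approximation scheme of Bandyapadhyay, Fomin and Simonov (2021) is exponential in $k$.

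For doubling dimension $d$ and arbitrary $k$, Wu, Feng and Wang gave a $(1+\epsilon)$-approximation in time $n^{(\log n/\epsilon)^{O(d)}l}$. Ordinary $k$-median has a near-linear time approximation scheme in the same metrics (Cohen-Addad, Feldmann and Saulpic, 2021). We show that this gap nearly disappears, on every data set of polynomial aspect ratio, for almost all fairness bounds.

## 2 Results and Techniques

Throughout, $d\ge1$ and $l$ are fixed, and hidden constants depend only on them. Let $\Delta$ be the aspect ratio, let $L=\log(nΔ)$, and write
$$T(\epsilon,\delta)=n\cdot 2^{O\left(\left(\frac1\epsilon\log\frac{L}{\epsilon\delta}\right)^{d+1}\right)}.$$
A *data set* is an instance, including $k$, without its bounds $(\boldsymbol\alpha,\boldsymbol\beta)$. Adding a number to a vector means adding it to every coordinate.

**Theorem 2.1.** *There is a randomized algorithm that, given a feasible instance of the fair $k$-median problem and $\epsilon\in(0,\frac12]$, returns a solution with no fairness violation. With probability at least $1-1/n$, its cost is at most $1+\epsilon$ times the optimum. The running time is always at most $T(\epsilon,1/n)$.*

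*Moreover, for every data set, every $\epsilon$ and every $\eta\in(0,\frac12]$, there is a set $\mathcal E$ of bounds with the following properties.*

1. *For feasible bounds outside $\mathcal E$, the running time is $T(\epsilon,\eta)$ with probability at least $1-1/n$.*
2. *The set $\mathcal E$ has measure at most $\eta$ in $[0,1]^{2l}$. It also meets every line $t\mapsto(\boldsymbol\alpha-t,\boldsymbol\beta+t)$ in a set of parameters $t$ of measure at most $\eta$.*

For fixed $\epsilon$, $\Delta=n^{O(1)}$ and $\eta=2^{-(\log n)^{1/(d+2)}}$, the time in item 1 is $n^{1+o(1)}$. The points, the groups and $k$ are arbitrary, and the output is compared with the optimum for the same bounds. Special bounds, such as $\boldsymbol\alpha=\boldsymbol\beta$, can lie in $\mathcal E$. For them we prove only the quasi-polynomial bound.

Theorem 2.1 follows from the next result, which holds for all bounds.

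**Theorem 2.2.** *Given an instance and $\epsilon,\delta\in(0,\frac12]$, a randomized algorithm running in time $T(\epsilon,\delta)$ either reports failure or returns a solution with at most $k$ centers in which the share of each group $j$ in each cluster lies in $[\alpha_j-\delta,\beta_j+\delta]$. If the instance is feasible, then with probability at least $1-1/n^3$ it returns a solution of cost at most $1+\epsilon$ times the optimum for $(\boldsymbol\alpha,\boldsymbol\beta)$.*

To remove the violation, we tighten the bounds by $\delta$. The optimum is monotone in the bounds, so this changes it by more than a factor $1+\epsilon$ only on a set of measure $O(\delta L/\epsilon)$. This requires $\delta\ll1/\log n$. The dependence on $\delta$ in Theorem 2.2 is therefore essential: a running time of $2^{\mathrm{poly}(1/\delta)}$ would only give another quasi-polynomial scheme.

Our algorithm is a dynamic program with portals on a split-tree (Arora, Raghavan and Rao, 1998; Talwar, 2004), as are those of Cohen-Addad (2020) and Wu, Feng and Wang. Their schemes use polylogarithmically many portals because a connection may be cut at any of $\log n$ scales. We remove the connections that are cut far above their own length. The client joins a cluster on its own side, and another cluster supplies a replacement on the other side. A cluster can absorb one such change for about every $1/\delta$ of its clients, and small clusters are merged when needed. No new center is opened.

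There are two difficulties. First, both sides of a cut need many clients nearby. Most radii provide them, but the algorithm cannot recognize these radii, so we give every block an independent backup tree. Second, storing exact client counts would take $n^{\Omega(l)}$ states. We store intervals of counts instead, and use the same absorption to make every count in an interval attainable.

Several ingredients come from earlier work. Separate treatment of badly cut points appears in Cohen-Addad, Feldmann and Saulpic (2021), whose tables are also indexed by rounded costs. Bartal, Gottlieb and Krauthgamer (2012) let a dynamic program choose among random radii. Lemma 4.3 uses ball growing in the style of Leighton and Rao (1999). Increasing the precision until the answer is certified is familiar from smoothed analysis (Beier and Vöcking, 2004).

## 3 Preliminaries

Let $(X,dist)$ be a finite metric space whose nonzero distances lie in $[1,\Delta]$, with $\Delta$ given. Distance queries and arithmetic take constant time. Logarithms have base 2.

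**Definition 3.1 (doubling dimension).** The space has doubling dimension at most $d$ if every ball is covered by $2^d$ balls of half its radius.

Applying the definition $\lceil\log(2D/s)\rceil$ times gives the following fact.

**Lemma 3.2.** *For $0<s\le D$, a subset of diameter at most $D$ can be partitioned into at most $(4D/s)^d$ sets of diameter at most $s$.*

**Definition 3.3 (the fair $k$-median problem).** We are given clients $\mathcal C$, each with a type in $[l]=\{1,\dots,l\}$, facilities $\mathcal F$, an integer $k$, and bounds $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^l$. The set of locations of clients and facilities is $X$. A solution opens at most $k$ facilities, called centers, and assigns each client to one of them. Its cost is the sum of the assignment distances. The *load* of a center is the vector counting its clients of each type. A vector $v\ge0$ is *$\delta$-fair* if
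$$(\alpha_j-\delta)\sum_i v_i\le v_j\le(\beta_j+\delta)\sum_i v_i\qquad\text{for all }j\in[l],$$
and *fair* if it is $0$-fair. The goal is a cheapest solution whose loads are all fair.

Let $n=|\mathcal C|+|\mathcal F|\ge4$. Sums of fair vectors are fair, so we may assume that an optimal solution has at most one center at each location.

An *arc* $e=(x,x')$ has length $|e|=dist(x,x')$ and represents the vector $\mathbf 1_x-\mathbf 1_{x'}$. For $Q\in\mathbb R^X$ with sum zero, let $\|Q\|$ be the minimum cost of a flow with net outflows $Q$. This is a norm. For integral $Q$, an optimal integral flow can be found by a min-cost flow computation on the support of $Q$.

We use the parameters
$$h=32^d+1,\qquad H=h\lceil L+6\rceil,\qquad M=\lceil1/\delta\rceil+1,\qquad G=\lceil1000\,l\,2^lM^2H^3/\epsilon\rceil,$$
$$K_1=8M^2H^2/\epsilon,\qquad K_2=16\,l\,GH^3(32K_1)^d,$$
$$\Gamma=\min\{H,\;h(\log K_2+4)\}+2,\qquad \rho=\frac{\epsilon}{144h\Gamma}.$$
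Note that $\Gamma\le2H$ and $\Gamma=O(\log\frac{L}{\epsilon\delta})$.

## 4 An Approximation Scheme with Small Violation in Doubling Metrics

For the analysis, fix an optimal fair solution $OPT$. For $U\subseteq X$, let $b_j(U)$ be the number of type $j$ clients located in $U$. Let $a_j(U)$ be the number of type $j$ clients whose center in $OPT$ lies in $U$.

### 4.1 Split-tree Decomposition

A *block* is a set $B\subseteq X$ with a *scale* $r_B$. Its *anchor* $z_B$ is its first point in a fixed order of $X$. The root is $X$, and its scale is the least power of two that is at least $\Delta$. A block with at most one point is a leaf. Any other block draws an independent uniform radius $R\in[r_B,2r_B]$ and has the children
$$B_1=\{x\in B: dist(z_B,x)\le R\}\ \text{ of scale } r_B/2,\qquad B_2=B\setminus B_1\ \text{ of scale }r_B.$$
For a set $Y$ of at least two points, let $r(Y)$ be the scale of the lowest block containing $Y$. We say that this block *cuts* $Y$. Put $r(Y)=0$ if $|Y|\le1$. For an arc $e$, the value $r(e)$ refers to its set of endpoints.

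**Lemma 4.1.** *The split-tree has the following properties.*

1. *Every block $B$ has diameter at most $8r_B$.*
2. *A downward path has at most $h$ blocks of each scale and at most $H$ blocks in total. If it starts at scale $r$, its scales sum to at most $2hr$.*
3. *For a fixed set $Y$ and a set $J$ of scales, $\mathbb E[r(Y)\mathbf 1\{r(Y)\in J\}]\le\min\{H,h|J|\}\operatorname{diam}(Y)$.*

*Proof.* The first property follows by induction, since $B_1$ has diameter at most $4r_B$.

The anchors of the non-leaf blocks of scale $r$ on a path are more than $r$ apart. They lie in a set of diameter at most $8r$, so there are at most $32^d$ of them. A block of scale $1/16$ is a leaf, so there are at most $\log\Delta+6$ scales. This gives the second property.

Given the earlier radii, a block of scale $r$ containing $Y$ cuts it with probability at most $\operatorname{diam}(Y)/r$. Multiplying by $r$ and summing along the path of blocks containing $Y$ gives the third property. ∎

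Before the radius of a non-leaf block $B$ is drawn, partition $B$ into at most $(32K_1)^d$ *patches* of diameter at most $r_B/K_1$. Patches are used only in the analysis.

**Definition 4.2 (good radius).** The radius $R$ of $B$ is *good* if, for every patch $Z$ of $B$ and every type $j$,
$$G\cdot a_j\big(\{x\in Z:|dist(z_B,x)-R|\le r_B/K_2\}\big)\le\min\{a_j(Z\cap B_1),\,a_j(Z\cap B_2)\}.$$
Otherwise it is *bad*.

**Lemma 4.3.** *Given $B$, its radius is bad with probability at most $1/H^2$.*

*Proof.* Fix $Z$ and $j$, and put $t=r_B/K_2$. For an interval $I$, let $\nu(I)=a_j(\{x\in Z:dist(z_B,x)\in I\})$. Consider the radii satisfying
$$G\,\nu([R-t,R+t])>\nu([0,R]).\tag{1}$$
Let $R_1<\dots<R_s$ be such radii with gaps larger than $2t$, and put $A_i=\nu([0,R_i+t])$. Then $A_1\ge1$ and
$$A_i\ge A_{i-1}+\nu([R_i-t,R_i+t])>(1+1/G)A_{i-1}.$$
Since $A_s\le n$, we get $s\le1+G\log n\le2GH$. If the sequence is maximal, every radius satisfying (1) is within $2t$ of one of its members. Hence these radii have measure at most $8tGH$.

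The same argument, in decreasing order, applies with $\nu((R,\infty))$ on the right of (1). Summing over patches and types, the bad radii have measure at most $16tGH\cdot l(32K_1)^d=r_B/H^2$. ∎

The algorithm samples one split-tree, called the *main tree*. For each of its blocks $B$, it also samples an independent *backup tree* with root $B$ and root scale $r_B$.

For the analysis, descend the main tree. Whenever a block has a bad radius, replace its whole subtree, including its own split, by its backup tree. Backup trees are not changed further. The result is the *selected tree* $\mathcal T$, which consists of *main blocks* and *backup blocks*. From now on, $r(\cdot)$ refers to $\mathcal T$.

**Lemma 4.4.** *For a fixed set $Y$, cuts by backup blocks contribute at most $\operatorname{diam}(Y)$ to $\mathbb E[r(Y)]$. Hence $\mathbb E[r(Y)]\le2H\operatorname{diam}(Y)$. The same holds for a set inside a child of a main block $B$, conditioned on the radii of $B$ and its ancestors.*

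*Proof.* The path of a point of $Y$ in the main tree has a bad radius with probability at most $1/H$. Given the main tree, the backup tree used on this path contributes at most $H\operatorname{diam}(Y)$, by Lemma 4.1. This proves the first claim.

If a main block cuts $Y$ in $\mathcal T$, it also does so in the main tree. Such cuts therefore contribute at most $H\operatorname{diam}(Y)$. The conditional claim follows by starting the same process at the child. ∎

### 4.2 Removing Badly Cut Connections

A nonempty cluster of $OPT$ is *small* if it has fewer than $M$ clients, and *large* otherwise. Each small cluster forms one *chunk*. Divide each large cluster into chunks with sizes in $[M,2M)$. A chunk has the center of its cluster, and its *support* is the set of types occurring in it.

A *region* is either a block of $\mathcal T$ or a set $Z\cap B_i$, where $Z$ is a patch of a main block $B$ and $B_i$ is a child of $B$. We count regions with multiplicity. Each point lies in at most $2H$ regions.

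A *type $j$ buffer* of a region $U$ is a set of $M$ chunks that have their centers in $U$ and have the same support, which contains $j$.

**Lemma 4.5.** *We can reserve $\lfloor a_j(U)/G\rfloor$ type $j$ buffers for every region $U$ and type $j$, so that no chunk is reserved twice.*

*Proof.* At least $a_j(U)/(2M)$ chunks with centers in $U$ contain type $j$. At least a $2^{-l}$ fraction of them have the same support. Spread the demand of $M\lfloor a_j(U)/G\rfloor$ chunks evenly over this class. Each chunk receives at most $2^{l+1}M^2/G$ from one pair $(U,j)$, and at most $2Hl\cdot2^{l+1}M^2/G\le1$ in total. By integrality of bipartite matching, all demands can be met with distinct chunks. ∎

We *activate* a buffer as follows. If it contains a chunk of a large cluster, the center of one such chunk becomes its *host*. Otherwise, we merge its $M$ small clusters and keep one of their centers as the host. Each buffer is activated at most once.

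After any set of activations, let $s(x)$ be the type vector of the resulting cluster centered at $x$, or zero if there is none. Let $q_j(x)$ be the number of active type $j$ buffers hosted at $x$.

**Lemma 4.6.** *We have $q_j(x)\le s_j(x)\le M^2a_j(\{x\})$. Every vector $v$ with $|v_j-s_j(x)|\le q_j(x)$ for all $j$ is nonnegative and $\delta$-fair.*

*Proof.* Each active type $j$ buffer has at least $M$ clients of its own in the cluster of its host, including one of type $j$. Writing $\sigma=\sum_js_j(x)$, we get $q_j(x)\le s_j(x)$ and $\sum_jq_j(x)\le\sigma/M$.

A merged cluster has fewer than $M^2$ clients and the same support as the original cluster of its host. This gives $s_j(x)\le M^2a_j(\{x\})$.

The vector $v$ is nonnegative because $q_j(x)\le s_j(x)$, and it is zero if $\sigma=0$. Otherwise put $w=v-s(x)$ and $\pi=s_j(x)/\sigma$. Then
$$\left|\frac{v_j}{\sum_iv_i}-\pi\right|=\frac{|(1-\pi)w_j-\pi\sum_{i\ne j}w_i|}{\sum_iv_i}\le\frac{\sigma/M}{\sigma(1-1/M)}\le\delta.$$
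The vector $s(x)$ is a sum of fair vectors, so the claim follows. ∎

We describe modified solutions by multisets of arcs, each with a type. The type $j$ load at $x$ is $b_j(\{x\})$, plus the number of type $j$ arcs entering $x$, minus the number leaving $x$. Initially, each client has an arc to its center in $OPT$. When an activation merges clusters, we add for each of their clients an arc from its old center to the host. This adds at most $M(M-1)$ arcs.

An initial arc $(c,f)$ is *badly cut* if it is cut by a main block $B$ and has length at most $r_B/K_2$. Let $j$ be its type and let $Z$ be the patch of $B$ containing $f$. We repair it in three steps.

1. Activate an unused type $j$ buffer of the region $Z\cap B_i$ on the side of $c$. Call its host $g$.
2. Do the same on the side of $f$, and call the host $g'$.
3. Replace $(c,f)$ by the arcs $(c,g)$ and $(g',f)$.

The last step raises the load of $g$ by one and lowers that of $g'$ by one. Newly added arcs are never repaired.

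There are enough buffers. Indeed, $|dist(z_B,f)-R|\le r_B/K_2$ for every such arc, and the radius of $B$ is good. Thus the number of repairs for a given $(B,Z,j)$ is at most $\lfloor a_j(Z\cap B_i)/G\rfloor$ for both $i$.

**Lemma 4.7.** *Let $\mathcal A$ be the multiset of arcs after all repairs. The added arcs have expected total length at most $\epsilon\,cost(OPT)$, and*
$$\mathbb E\sum_{e\in\mathcal A}r(e)\le\Gamma\,cost(OPT).$$

*Proof.* Suppose an initial arc $e$ is kept and is cut by a main block. Then $|e|/8\le r(e)<K_2|e|$, a range containing at most $\log K_2+4$ scales. By Lemmas 4.1 and 4.4, the kept arcs contribute at most $(\Gamma-1)cost(OPT)$.

Now consider the repair of $e=(c,f)$ at $B$. On side $B_i$ it adds at most $M^2$ arcs. Whichever buffers are used, their endpoints lie in
$$Y_i=(Z\cup\{c\})\cap B_i,\qquad\text{where }\operatorname{diam}(Y_i)\le2r_B/K_1.$$
The sets $Y_i$, and the event that $e$ is repaired at $B$, are determined by the radii of $B$ and its ancestors. Given these radii, the added arcs have total length at most $4M^2r_B/K_1$. By Lemma 4.4, their values $r(\cdot)$ have expected sum at most
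$$M^2\,\mathbb E[r(Y_1)+r(Y_2)]\le8M^2Hr_B/K_1.$$
The expected scale at which the main tree cuts $e$ is at most $H|e|$. By the choice of $K_1$, both quantities are therefore at most $\epsilon|e|$ in expectation. Summing over the initial arcs completes the proof. ∎

### 4.3 Algorithm for Fair $k$-median Problem in Doubling Metrics

#### 4.3.1 Dynamic Programming State

The *portals* of a block $B$ form a maximal subset of $B$ that contains $z_B$ and has pairwise distances greater than $\rho r_B$. We choose them greedily in the fixed order. There are at most $m=(32/\rho)^d$ portals.

Put $N=\lceil5M^2G/\rho\rceil$, and define the set of *round numbers*
$$\mathcal R=\{i2^\kappa:\ i,\kappa\in\mathbb Z,\ |i|\le N,\ 1\le2^\kappa\le8n\}.$$
A *type $j$ record* of $B$ consists of

1. a number $\theta_p\in\mathcal R$ for each portal $p\ne z_B$;
2. a nonempty interval $I$ of integers with endpoints in $\mathcal R\cup(b_j(B)+\mathcal R)$.

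For an integer $y$, the record defines the vector
$$Q_B(y)=y\mathbf 1_{z_B}+\sum_{p\ne z_B}\theta_p(\mathbf 1_p-\mathbf 1_{z_B}).$$
The record promises that $B$ can send out any net number $y\in I$ of type $j$ clients, distributed over the portals according to $Q_B(y)$. An empty block has only the record with $I=\{0\}$ and $Q_B(0)=0$. A *configuration* has one record for each type.

A *budget* is either zero or a power of $1+\epsilon/H$ in $[1,100n\Delta]$. The table entry $DP[B,\chi,D]$ stores the least number of centers with which the rules below realize configuration $\chi$ within budget $D$. It is infinite if there is no such realization.

#### 4.3.2 Computing Table Entries

A leaf configuration with intervals $I^1,\dots,I^l$ is *admissible* in two cases.

1. If $I^j=\{b_j(B)\}$ for all $j$, its entry is $0$ for every budget.
2. Otherwise, suppose the leaf contains a facility, and every vector $(b_j(B)-y_j)_{j\in[l]}$ with $y_j\in I^j$ is nonnegative and $\delta$-fair. Then its entry is $1$ for every budget.

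The conditions in the second case are linear, so it suffices to check the interval endpoints.

Let $B$ have children $B_1,B_2$. Their configurations are *consistent* if $I_B\subseteq I_{B_1}+I_{B_2}$ for every type. Their *transition cost* $\tau_B$ is the sum, over all types, of
$$\max_{y_1\in I_{B_1},\,y_2\in I_{B_2}}\big\|Q_{B_1}(y_1)+Q_{B_2}(y_2)-Q_B(y_1+y_2)\big\|.\tag{2}$$
By convexity, the maximum is attained at endpoints. We set
$$DP[B,\chi,D]=\min\{DP[B_1,\chi_1,D_1]+DP[B_2,\chi_2,D_2]\},$$
where the minimum is over consistent configurations and budgets with $D_1+D_2+\tau_B\le D$. For a block of the main tree, we also take the minimum with the corresponding entry at the root of its backup tree. Thus the table covers the selected tree without knowing $OPT$.

At the root, we require $I=\{0\}$ and $\theta=0$ for every type. We choose the least budget $D^*$ whose entry is at most $k$, and report failure if there is none.

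#### 4.3.3 Assigning Clients to Facilities

**Lemma 4.8.** *From the table, we can obtain a solution of cost at most $D^*$ with at most $k$ centers and $\delta$-fair loads, in time $n(Hm)^{O(1)}$.*

*Proof.* Follow the minimizing choices in the table, and treat each type separately. Start with $y_X=0$ at the root. By consistency, every $y_B\in I_B$ can be written as $y_{B_1}+y_{B_2}$ with $y_{B_i}\in I_{B_i}$. Give the leaf $\{x\}$ the load $b_j(\{x\})-y_{\{x\}}$. These loads have the correct totals. By admissibility, they are $\delta$-fair and use at most $k$ facilities.

At each non-leaf block, compute an optimal integral flow for $Q_{B_1}(y_{B_1})+Q_{B_2}(y_{B_2})-Q_B(y_B)$. These vectors telescope to $\sum_xy_{\{x\}}\mathbf 1_x$. Hence the flows together transport the clients to the loads. Their cost, summed over all types, is at most $D^*$, and they use $O(nHm^2)$ weighted arcs.

Decompose each flow into paths and cycles, discard the cycles, and assign clients directly to the ends of their paths. The remaining clients stay at their locations. By the triangle inequality, this does not increase the cost.

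The path endpoints and amounts can be found with dynamic trees (Sleator and Tarjan, 1983). These support linking, cutting, finding the root, and taking minima or adding along a root path, in logarithmic amortized time. Maintain a forest of arcs with positive flow, and go from a point with remaining supply to its root. If the root has remaining demand, remove as much flow as possible along this path. Otherwise, link an arc leaving the root, or cancel the cycle that it closes. Each step links an arc, empties an arc, or exhausts a supply or demand, so there are $O(nHm^2)$ steps. ∎

#### 4.3.4 Analysis and Running Time

**Lemma 4.9.** *The selected tree has consistent configurations, with the required configuration at the root and with admissible leaves using at most $k$ centers, such that*
$$\sum_B\tau_B\le\sum_{e\in\mathcal A}|e|+\frac{2\epsilon}{\Gamma}\sum_{e\in\mathcal A}r(e).$$

*Proof.* The repairs used only buffers of regions $Z\cap B_i$. We now activate buffers of blocks, to make room for rounding the intervals.

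*Activation.* Process $\mathcal T$ from the root down, including the leaves. For a block $B$ and a type $j$, which we omit from the notation, define:

- $\Phi_B$, the number of current type $j$ arcs with exactly one endpoint in $B$;
- $y_B$, the number of those leaving $B$ minus the number entering it;
- $V_B$, the number of type $j$ buffers hosted in $B$ that proper ancestors of $B$ have activated in this phase.

Put
$$\lambda_B=\min\{\Phi_B+V_B,\ a_j(B)\},\qquad u_B=\lfloor\lambda_B/G\rfloor,$$
and activate $u_B$ of the type $j$ buffers reserved for $B$. Every arc added from now on has either both endpoints or neither endpoint in $B$. So $\Phi_B$ and $y_B$ keep their values. For a non-leaf block,
$$y_{B_1}+y_{B_2}=y_B,\qquad V_{B_1}+V_{B_2}=V_B+u_B.\tag{3}$$
Below, $s$ and $q$ refer to the end of this phase.

*Intervals.* We claim that there is an allowed interval $I_B$ with
$$[y_B-V_B,\ y_B+V_B]\subseteq I_B\subseteq[y_B-V_B-u_B,\ y_B+V_B+u_B].\tag{4}$$
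Let $y=y_B\pm V_B$. If $\lambda_B=\Phi_B+V_B$, then $|y|\le\lambda_B$. Otherwise $\lambda_B=a_j(B)$. Since $b_j(B)-y_B$ is the total type $j$ load in $B$, Lemma 4.6 gives
$$|y-b_j(B)|\le\sum_{x\in B}(s_j(x)+q_j(x))\le2M^2\lambda_B.$$
Let $2^\kappa$ be the largest power of two not exceeding $u_B+1$, so that $\lambda_B<2G\cdot2^\kappa$. Round $y$ in the first case, and $y-b_j(B)$ in the second, to a multiple of $2^\kappa$, in the direction that widens the interval. The change is at most $u_B$, and the result lies in $\mathcal R$. This proves the claim.

Equations (3) and (4) imply consistency. At the root, $\Phi=V=u=0$, so the interval is $\{0\}$.

At a leaf $\{x\}$, the load given by the arcs differs from $s_j(x)$ by at most the number of type $j$ repair buffers hosted there. The interval permits a further change of at most $V_{\{x\}}+u_{\{x\}}$. The total change is at most $q_j(x)$. By Lemma 4.6, the leaf is admissible, and it needs a center only if $s(x)\ne0$. Such an $x$ is a center of $OPT$.

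*Portals.* Let $Q_B^*$ place $+1$ at the inner endpoint of each type $j$ arc leaving $B$, and $-1$ at the inner endpoint of each one entering $B$. Move these units to their nearest portals, at cost at most $\rho r_B\Phi_B$.

There are at most $3n$ arcs, since each initial arc is replaced by at most two arcs and each cluster is merged at most once. Thus every entry can be rounded toward zero to a round number, with relative error at most $2/N\le\rho$. Do this for each portal other than $z_B$, and move the remainders to $z_B$. This defines the numbers $\theta_p$, and
$$\|Q_B^*-Q_B(y_B)\|\le9\rho r_B\Phi_B.\tag{5}$$

*Cost.* Summing over all blocks and types, put
$$S_\Phi=\sum r_B\Phi_B,\qquad S_V=\sum r_BV_B,\qquad S_u=\sum r_Bu_B.$$
The vector $Q^*_{B_1}+Q^*_{B_2}-Q^*_B$ is the sum of the type $j$ arcs cut by $B$, so its norm is at most their total length. The arcs added in this phase have total length at most $8M^2S_u$. Each error (5) occurs in at most two transitions. Finally, replacing $y_{B_i}$ by another value in $I_{B_i}$ changes the norm in (2) by at most
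$$8r_B(V_{B_i}+u_{B_i})\le16r_{B_i}(V_{B_i}+u_{B_i}).$$
Therefore
$$\sum_B\tau_B\le\sum_{e\in\mathcal A}|e|+8M^2S_u+18\rho S_\Phi+16(S_V+S_u).\tag{6}$$

Let $W=\sum_{e\in\mathcal A}r(e)$. An arc $e$ is counted in $\Phi_B$ only along two paths below the block that cuts it. By Lemma 4.1, it contributes at most $4hr(e)$ to $S_\Phi$. Likewise, a buffer activated by $B$ contributes at most $2hr_B$ to $S_V$, and its arcs contribute at most $4hM^2r_B$ to $S_\Phi$. Hence
$$S_V\le2hS_u,\qquad S_\Phi+S_V\le4hW+6hM^2S_u.$$
By the definition of $u_B$, we also have $S_u\le(S_\Phi+S_V)/G$. Since $G\ge12hM^2$, it follows that
$$S_\Phi+S_V\le8hW,\qquad S_u\le8hW/G.$$
The last three terms of (6) thus sum to at most
$$\left(144\rho h+\frac{448h^2M^2}{G}\right)W\le\frac{2\epsilon}{\Gamma}W.\qquad∎$$

*Proof of Theorem 2.2.* By Lemma 4.8, every output has at most $k$ centers and $\delta$-fair loads.

The kept initial arcs have total length at most $cost(OPT)$. By Lemmas 4.7 and 4.9, the transition costs of the configurations constructed above sum to at most $cost(OPT)+\xi$, where $\xi\ge0$ and $\mathbb E\xi\le3\epsilon\,cost(OPT)$. By Markov's inequality, $\xi\le6\epsilon\,cost(OPT)$ with probability at least $1/2$.

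Every nonzero transition cost is at least one. Rounding up to a budget at each block therefore loses a factor of at most $(1+\epsilon/H)^H\le e^\epsilon$ in total. Since $cost(OPT)\le n\Delta$, the required budgets are in the table. Thus, with probability at least $1/2$,
$$D^*\le e^\epsilon(1+6\epsilon)\,cost(OPT).$$
Divide $\epsilon$ by a constant, repeat $\lceil3\log n\rceil$ times, and keep the cheapest solution.

For the running time, put $\Lambda=\frac1\epsilon\log\frac{L}{\epsilon\delta}$. Each point lies in at most $H$ blocks of the main tree and $H^2$ blocks of backup trees. So there are $O(nH^2)$ blocks, and all trees and portals are built in time $O(nH^2m)$.

We have $1/\rho=O(\Lambda)$, $m=O(\Lambda^d)$ and $\log|\mathcal R|=O(\Lambda)$. A block therefore has at most
$$(2|\mathcal R|)^{l(m+2)}=2^{O(\Lambda^{d+1})}$$
configurations. There are $O(HL/\epsilon)$ budgets, and each transition cost takes $(mH)^{O(1)}$ time. These quantities, and $H$ itself, are $2^{O(\Lambda)}$. Enumerating all triples of configurations and budgets at every block takes time $n\cdot2^{O(\Lambda^{d+1})}$. ∎

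## 5 Removing the Fairness Violation

### 5.1 Stable Bounds

Fix a data set. Let $opt(\boldsymbol\alpha,\boldsymbol\beta)$ be the optimal cost, with value $\infty$ for infeasible bounds.

**Definition 5.1.** Feasible bounds are *$(\delta,\epsilon)$-stable* if
$$opt(\boldsymbol\alpha+\delta,\boldsymbol\beta-\delta)\le(1+\epsilon)\,opt(\boldsymbol\alpha-\delta,\boldsymbol\beta+\delta).$$

Stable bounds remain stable when $\delta$ decreases.

**Lemma 5.2.** *The feasible bounds that are not $(\delta,\epsilon)$-stable have measure $O(\delta L/\epsilon)$ on each line $t\mapsto(\boldsymbol\alpha-t,\boldsymbol\beta+t)$, and measure $O(\delta L/\epsilon)$ in $[0,1]^{2l}$.*

*Proof.* Along the line, the optimum is nonincreasing and takes values in $\{0,\infty\}\cup[1,n\Delta]$. Group these values into the $O(L/\epsilon)$ classes $\{0\}$, $\{\infty\}$ and $[(1+\epsilon)^i,(1+\epsilon)^{i+1})$. Each class corresponds to an interval of parameters.

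If a feasible parameter $t$ is not stable, then $t-\delta$ and $t+\delta$ lie in different intervals. So $t$ is within $\delta$ of one of $O(L/\epsilon)$ endpoints. This proves the first claim.

The optimum depends only on comparisons of the bounds with fractions of denominator at most $n$, so the unstable set is measurable. Integrating over parallel lines proves the second claim. ∎

### 5.2 Algorithm and Analysis

For $\delta=2^{-1},2^{-2},\dots,2^{-\lceil\log n\rceil}$, perform the following steps.

1. Apply Theorem 2.2 to $(\boldsymbol\alpha+\delta,\boldsymbol\beta-\delta)$, and call the result $A$.
2. Apply Theorem 2.2 to $(\boldsymbol\alpha,\boldsymbol\beta)$, and call the result $A'$.
3. If both calls succeed and $cost(A)\le(1+\epsilon)^2cost(A')$, return $A$.

If nothing is returned, clip the bounds to $[0,1]$. Round each $\alpha_j$ up, and each $\beta_j$ down, to the nearest fraction of denominator at most $n$. This does not change the set of fair solutions. Apply Theorem 2.2 with $\delta=1/(2n^2)$ and return its result. If this call fails, put all clients in one cluster.

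*Proof of Theorem 2.1.* A solution $A$ from step 1 satisfies the original bounds. In the final call, distinct fractions of denominator at most $n$ differ by at least $1/n^2$, so every $\delta$-fair load is fair. A single cluster is fair because the instance is feasible. Thus the output never violates the bounds. The total time is at most $T(\epsilon,1/n)$, after adjusting the hidden constant.

There are at most $n^2$ calls. With probability at least $1-1/n$, all calls on feasible bounds meet the cost guarantee of Theorem 2.2. Assume that they do. A solution returned in step 3 then has cost at most
$$(1+\epsilon)^2cost(A')\le(1+\epsilon)^3opt(\boldsymbol\alpha,\boldsymbol\beta),$$
and the final call has ratio $1+\epsilon$.

Let $\delta_0=c\,\epsilon\eta/L$ for a sufficiently small constant $c$, and let $\mathcal E$ be the set of feasible bounds that are not $(\delta_0,\epsilon)$-stable. Lemma 5.2 gives the two measure bounds on $\mathcal E$. For bounds outside $\mathcal E$, both calls succeed in every iteration with $\delta\le\delta_0$, and
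$$cost(A)\le(1+\epsilon)\,opt(\boldsymbol\alpha+\delta,\boldsymbol\beta-\delta)\le(1+\epsilon)^2opt(\boldsymbol\alpha-\delta,\boldsymbol\beta+\delta)\le(1+\epsilon)^2cost(A').$$
The last inequality holds because the loads of $A'$ are $\delta$-fair.

If $\delta_0\ge1/n$, the algorithm therefore stops at some $\delta\ge\delta_0/2$. If $\delta_0<1/n$, its worst-case bound is already at most $T(\epsilon,\delta_0)$. In both cases the time is $T(\epsilon,\eta)$, because $\log\frac{L}{\epsilon\delta_0}=O(\log\frac{L}{\epsilon\eta})$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof. ∎

## 6 Conclusions

For a fixed number of groups, fixed doubling dimension and polynomial aspect ratio, fair $k$-median can be approximated within $1+\epsilon$, without violation and in almost-linear time, for almost all fairness bounds. For all bounds, the same running time suffices to meet every proportion within $2^{-(\log n)^{1/(d+2)}}$. Our algorithm needs more time only when the optimum changes noticeably under a change of the bounds of about this size.
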